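# Mobility Limits of One-bit Feedback Beam Tracking in Single-Path mmWave Links

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Chafaa, Belmega and Debbah proposed to track mmWave beams from one feedback bit per slot, using the facts that good beams are few and move gradually. We determine what any policy can gain from these facts in a single-path model. One beam configuration is aligned, it follows a worst-case speed-limited trajectory fixed in advance, and each use of it is acknowledged independently with probability $q$. Suppose that both nodes choose among $A$ beams, that each aligned index moves by at most one every $\tau$ slots, and that $q<1$ is fixed. As $A\to\infty$, there is a sharp threshold at
$$\tau^*=\frac{16}{\pi^2-8}\cdot\frac{\ln A}{-\ln(1-q)}.$$
Above it, a distributed policy is aligned almost always. Below it, every policy is aligned almost never, and we find the exact decay exponent. If only one node steers, no such collapse occurs. At a speed of $\sigma$ beams per $1/q$ slots, the best alignment rate that can be guaranteed for all codebook sizes is positive, and it is $e^{-\Theta(\sigma)}$ for large $\sigma$. We also disprove the no-regret conjecture for the NBT-MEXP3 policy when the relative neighbour weight is fixed and the step size is at most the one analysed for MEXP3.

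**INDEX TERMS** beam tracking, lower bounds, mobile mmWave, multi-armed bandits, one-bit feedback

## I. INTRODUCTION

A mmWave link needs narrow beams, and a mobile user keeps leaving them. The cheapest signal for steering these beams is the acknowledgement (ACK) bit, which reports whether the last transmission succeeded.

Chafaa, Belmega and Debbah [1] let the transmitter and the receiver learn separately from this bit. They observe that the matrix of rewards over beam pairs is sparse and that its support moves smoothly. Their policies MEXP3 and NBT-MEXP3 exploit these two properties, the second by rewarding the neighbours of a successful beam. They conjecture that NBT-MEXP3 has no regret, and they suggest larger neighbourhoods and motion prediction as further improvements.

We ask how far such improvements can go. The answer depends on how many beam indices must be tracked at once.

### A. EXISTING WORK

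Bandit methods for beam alignment commonly use the best fixed beam as their benchmark [1], [2], [3]. For a moving user, that beam may be in outage nearly all the time. General results for changing environments [4], [5] allow a moving benchmark but ignore the geometry of the codebook. With $A^2$ beam pairs and one change every $\tau$ slots, their guarantees are informative only when $\tau$ is at least of order $A^2$. Trackers such as [6], [7] use pilot measurements, which are richer than one bit.

The closest work on our two-sided problem is in search theory. In the *flaming datum* problem, a speed-limited target flees from a revealed position [8], [9]. We borrow from it the idea that both players should spread uniformly over the reachable set. That problem concerns one escape, whose starting time the target knows. Our target must escape repeatedly without knowing when it has been seen. Localization of a moving target on a grid by noiseless set queries is studied in [10].

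The closest work on our one-sided problem concerns *unpredictable paths* [11]. Häggström and Mossel [12] construct such paths by superposing randomness at many time scales, and our hard trajectories adapt this idea. Hoffman [13] proves their rate optimal, so a path of bounded speed cannot be fully unpredictable at every scale. A related principle underlies prediction of arbitrary sequences at a time of the forecaster's choosing [14], [15]. These predictors see the whole past, whereas our tracker sees a position only when it guesses it exactly. Our analysis also uses the theorem of Dorronsoro and Jones on affine approximation of Lipschitz functions [16], [17], and a stopping-time decomposition in the style of [18].

### B. OUR CONTRIBUTIONS

The first two results concern the single-path model of Section II. To our knowledge, neither was known.

- For two or more beam indices and $q<1$, we find the sharp tracking threshold and the exact decay exponent below it (Theorem 1). The converse covers centralized policies. A distributed search over expanding neighbourhoods matches it, so motion prediction cannot move the threshold.
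- For one beam index, we show that linear extrapolation guarantees a positive alignment rate at every speed, independently of the codebook size. A converse matches this rate up to the constant in the exponent (Theorem 2).
- For the step size analysed in [1] and all smaller ones, NBT-MEXP3 has linear regret whenever its relative neighbour weight is fixed. The regret bound stated for MEXP3 also fails for some admissible parameters (Proposition 1).

All three results are proved in the Appendix.

## II. SYSTEM MODEL

**Codebook.** An action is a vector of $d$ beam indices in $\{1,\dots,A\}^d$. The link in [1] has $d=2$, with one index at each node. The case $d=1$ describes a link with one omnidirectional end.

**User mobility.** Time is divided into frames of $\tau\ge1$ slots. In frame $n$, exactly one action $x_n$ is *aligned*. The trajectory $(x_n)$ is fixed in advance and is arbitrary subject to
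$$\|x_{n+1}-x_n\|_\infty\le v, \tag{1}$$
where $v\ge1$ is an integer.

**Feedback.** Playing $a_t$ in slot $t$ of frame $n$ gives both nodes the bit
$$r_t=Z_t\,\mathbf 1\{a_t=x_n\}.$$
The $Z_t$ are independent Bernoulli variables of mean $q\in(0,1]$ that model fading. We call $r_t=1$ an ACK. A frame is *live* if it contains an ACK and *silent* otherwise.

## III. PROBLEM FORMULATION

A policy chooses $a_t$ from the model parameters, the past feedback and a random seed. The optimal *alignment rate* is
$$V_d=\sup_{\text{policies}}\ \liminf_{F\to\infty}\ \inf_{(x_n)}\ \frac{\mathbb E[\text{number of aligned slots in frames }1,\dots,F]}{F\tau}.$$
The smallest worst-case outage is therefore $1-qV_d$. An oracle has alignment rate $1$, and uniform guessing has rate $A^{-d}$.

We use the notation
$$\mu=q\tau,\qquad \sigma=\frac v\mu,\qquad \lambda=-\ln(1-q),\qquad \kappa=\sum_{s\ge1}(2vs+1)^{-d}.$$
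The series $\kappa$ converges exactly when $d\ge2$. This is what separates the two regimes below.

## IV. BEAM-TRACKING POLICIES AND THEIR LIMITS

### A. TWO-SIDED TRACKING: EXPANDING NEIGHBOURHOOD SEARCH (ENS)

If the last live frame was $s$ frames ago, the aligned action lies in a box of $(2vs+1)^d$ candidates. Our first policy sweeps this box as long as a sweep fits in one frame.

> **ENS.** In each slot:
> 1. If the current frame has produced an ACK, repeat the acknowledged action.
> 2. Otherwise, if the last live frame $k$ was $s$ frames ago and $(2vs+1)^d\le\tau$, cycle through $x_k+\{-vs,\dots,vs\}^d$ in a fixed order. Clip each index to the codebook.
> 3. Otherwise, draw each index uniformly and independently.

Each node can compute its own index from its own past indices and the feedback. No central node or shared randomness is needed.

**Theorem 1** *Let $d\ge2$ and $0<q<1$. There is a constant $C=C(d,v,q)$ such that, for all $A$ and $\tau$,*
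$$\left[1+\frac C\tau\left(1+A^de^{-\lambda\kappa\tau+\lambda\tau^{1/d}}\right)\right]^{-1}\le V_d\le C\tau^3e^{\lambda\kappa\tau}A^{-d}. \tag{2}$$
*ENS guarantees the lower bound.*

Substituting $\tau=(c+o(1))\ln A$ in (2) gives the threshold.

**Corollary 1** *Fix $d\ge2$, $v$ and $q<1$, and put $c^*=d/(\lambda\kappa)$. Let $A\to\infty$ with $\tau/\ln A\to c$. If $c>c^*$, then $V_d\to1$. If $c<c^*$, then*
$$V_d=A^{-d(1-c/c^*)+o(1)}.$$
*For $d=2$ and $v=1$, we have $\kappa=\pi^2/8-1$ and $c^*=16/((\pi^2-8)\lambda)$.*

In particular, at any fixed speed, however small, $V_2=\Theta(A^{-2})$. Sparsity and smooth motion then improve on uniform guessing only by a factor independent of $A$.

The threshold balances two quantities. The user escapes the local search with probability about $e^{-\lambda\kappa\tau}$, and each escape costs about $A^d$ slots.

### B. ONE-SIDED TRACKING: LINEAR EXTRAPOLATION (LEX)

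Our second policy predicts the motion. To extrapolate over $s$ frames, it estimates the velocity over a baseline of at least $s$ frames. It then perturbs the prediction using the probability density
$$g(z)=\tfrac18\min\{|z|^{-1/2},|z|^{-3/2}\}.$$

> **LEX.** At the start of frame $k$, let $k_1$ be the last live frame and put $s=k-k_1$. Let $k_0$ be the last live frame with $k_0\le k_1-s$. If both exist, set
> $$\hat x=x_{k_1}+s\,\frac{x_{k_1}-x_{k_0}}{k_1-k_0}.$$
> In each slot:
> 1. If the current frame has produced an ACK, repeat the acknowledged beam.
> 2. Otherwise, with probability $1/2$, or always if $\hat x$ is undefined, play a uniform beam.
> 3. Otherwise, draw a fresh $\zeta\sim g$ and play the beam nearest to $\hat x+\mu s\zeta$.

**Theorem 2** *Let $d=1$ and $0<q\le1$. There is an absolute constant $C$ such that, for all $A$, $v$ and $\tau$, LEX guarantees*
$$V_1\ge e^{-C(1+\sigma)}.$$
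*Conversely, if $A\ge v\,2^{\sigma/48}$, then*
$$V_1\le3(1+\sigma)(2/3)^{\sigma/48}.$$
*Hence $\inf_A V_1=e^{-\Theta(\sigma)}$ as $\sigma\to\infty$.*

LEX does not need to know $v$. It works because a speed-limited path is nearly straight at most time scales, so each scale supplies the ACKs needed at the next smaller one.

The guarantee needs the trajectory to be fixed in advance. If the user can react to the feedback, $q<1$ and $v>\lambda\tau$, then the optimal rate tends to zero with $A$ (Remark 1 in the Appendix).

### C. LIMITS OF THE MODIFIED EXPONENTIAL WEIGHTS

The policies of [1] keep scores $G_i$, initially zero, and play beam $i$ with probability
$$\hat p_i=(1-\gamma)\frac{e^{\eta G_i}}{\sum_ke^{\eta G_k}}+\frac\gamma A.$$
An ACK on beam $i$ adds $\beta/\hat p_i$ to $G_i$ and $\beta'/\hat p_i$ to $G_{i\pm1}$. A failure subtracts $1/(1-\hat p_i)$ from $G_i$. MEXP3 has $\beta'=0$, and NBT-MEXP3 has $1\le\beta'\le\beta$.

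Their regret claims concern arbitrary channels, so in this subsection we leave the model of Section II. Let $Reg$ be the transmitter's average regret against the best fixed beam over $\mathcal T$ slots.

**Proposition 1** *Let $A\ge5$, $0<\gamma\le1$ and $0<\eta\le\gamma/(\beta A)$. In each case below, there is a channel with i.i.d. rewards on which the bound holds for every $\mathcal T$.*

*(a) For NBT-MEXP3, $\mathbb E[Reg]\ge(\beta'/\beta)^2/512$.*

*(b) For MEXP3 with $\beta\ge10$, $\mathbb E[Reg]\ge(\beta-1)/(2\beta^2+8)$.*

By (a), at these step sizes [1, Conjecture 1] can hold only if $\beta'/\beta\to0$, that is, if the neighbour reward is asymptotically switched off.

For large $\mathcal T$, [1, Theorem 1] takes $\eta=\gamma/(\beta A)$ and $\gamma=\sqrt{2A\ln A/(e\mathcal T)}$, and it states $\mathbb E[Reg]\le e\gamma$. Its smallest admissible $\beta$ satisfies $1/\beta=\gamma(1-1/A)\sqrt{A/2}$. With this $\beta$, part (b) gives
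$$\mathbb E[Reg]\ge(1-o(1))\,\frac\gamma2\left(1-\frac1A\right)\sqrt{\frac A2}.$$
This exceeds $e\gamma$ for every $A\ge64$ once $\mathcal T$ is large. It contradicts the stated dependence on $A$, though not the rate $1/\sqrt{\mathcal T}$.

## V. CONCLUSIONS

In the single-path model with fading, two-sided tracking requires a dwell time logarithmic in the codebook size, and expanding neighbourhoods attain the exact constant. One-sided tracking keeps a positive alignment rate at every speed against trajectories fixed in advance.

These are worst-case results, and the constants $C$ are not optimized. The model excludes overlapping beams, false ACKs and correlated fading. The best constant in the exponent of Theorem 2 remains open. Proposition 1 does not cover the larger step sizes used in the simulations of [1].

## VI. APPENDIX

Constants $C$ may change from line to line. They depend on $(d,v,q)$ in the proof of Theorem 1 and are otherwise absolute unless indicated.

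### A. TWO LEMMAS FOR THE CONVERSES

To bound $V_d$ from above, it suffices to bound the average performance of every policy on one random trajectory satisfying (1). We draw this trajectory independently of the seed and of $(Z_t)$.

**Lemma 1** *Let $(\mathcal F_n)$ be a filtration such that $\mathcal F_n$ determines the feedback through frame $n$. Suppose that for every multiple $n$ of $n_0$,*
$$\Pr[\text{frames }n+1,\dots,n+N\text{ are silent}\mid\mathcal F_n]\ge p.$$
*Then the expected fraction of aligned slots has limit superior at most $(n_0+1/\mu)/(pN)$.*

*Proof.* Divide the frames into groups of $n_0$. Call a group *terminal* if it contains an ACK and the next $N$ frames are silent. The ends of two terminal groups are more than $N$ frames apart. So at most $1+kn_0/N$ of the first $k$ groups are terminal.

By hypothesis, the expected number of these $k$ groups that contain an ACK is then at most $(1+kn_0/N)/p$. A group that contains an ACK contains at most $1+\mu n_0$ on average. The expected number of aligned slots is $1/q$ times the expected number of ACKs. Divide by $kn_0\tau$ and let $k\to\infty$. ∎

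Next, fix amplitudes $h_0,\dots,h_J>0$. For each level $j$, place independent waypoints, uniform on $[-h_j,h_j]$, at times $0,2^j,2\cdot2^j,\dots$. Let $U_j$ interpolate them linearly, and set
$$S_n=1+\Big\lfloor A/2+\sum_{j=0}^JU_j(n)\Big\rfloor.$$
Let $\mathcal G_n$ be generated by the level-$j$ waypoints at times less than $n+2^j$, for all $j$. It determines $S_0,\dots,S_n$.

**Lemma 2** *We have $|S_{n+1}-S_n|\le\lceil\sum_j2^{1-j}h_j\rceil$. If $j\le J$ and $s\ge2^{j+1}-1$, then $\Pr[S_{n+s}=k\mid\mathcal G_n]\le1/h_j$ for every $k$.*

*Proof.* The slope of $U_j$ is at most $2^{1-j}h_j$ in absolute value, which gives the first claim. For the second, $U_j(n+s)$ gives weight at least $1/2$ to a waypoint at a time at least $n+s-2^j+1\ge n+2^j$. This waypoint is not among those generating $\mathcal G_n$. Given all other waypoints, the sum inside the floor is uniform on an interval of length at least $h_j$. ∎

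### B. PROOF OF THEOREM 1

**Achievability.** Put $b_s=(2vs+1)^d$. A *round* runs from the end of one live frame to the end of the next. All estimates for a round are conditional on the history at its start.

Until an ACK occurs, the sweep in the $s$th frame of a round schedules the aligned action at least $\lfloor\tau/b_s\rfloor$ times. Moreover,
$$\kappa\tau-\sum_{s\ge1}\lfloor\tau/b_s\rfloor\le\int_0^\infty\min\{1,\tau(2s)^{-d}\}\,ds\le\tau^{1/d}.$$
So the round reaches step 3 of ENS with probability at most $p_0=e^{-\lambda\kappa\tau+\lambda\tau^{1/d}}$.

Sweeping in the first frame takes at most $b_1/q$ slots on average. Later sweeps take at most $\tau^2$ slots in total, and they occur with probability at most $e^{-\lambda\lfloor\tau/b_1\rfloor}$. Step 3 takes $A^d/q$ slots on average. The expected number of misaligned slots in a round is thus at most
$$m_-=b_1/q+\tau^2e^{-\lambda\lfloor\tau/b_1\rfloor}+p_0A^d/q\le C(1+p_0A^d).$$
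The expected number of aligned slots is at least $m_+=\max\{1,\tau-b_1/q\}\ge\tau/C$.

Let $\nu$ be the expected number of rounds that start in the first $F$ frames, and let $G$ be the expected number of aligned slots in those frames. The last round has on average at most $\tau+1/q$ aligned slots after frame $F$. The search before the first round takes $A^d/q$ slots on average. Summing the conditional bounds over rounds gives
$$G\ge m_+\nu-\tau-1/q,\qquad F\tau-G\le m_-\nu+A^d/q.$$
Eliminating $\nu$ and letting $F\to\infty$ gives the rate $(1+m_-/m_+)^{-1}$, uniformly over trajectories.

**Converse.** We may assume $A\ge8v\tau^2$. Indeed, $\tau^{3-2d}e^{\lambda\kappa\tau}$ is bounded away from zero, so for smaller $A$ the right side of (2) exceeds $1$ when $C$ is large.

Put $m=\tau^2$ and $h_j=2^{3j/4}/16$. Let $J$ be maximal with $\sum_{j\le J}h_j\le A/4$, so that $h_J\ge A/C$. By Lemma 2, the steps of $S$ are at most $1$, and
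$$\max_k\Pr[S_{n+s}=k\mid\mathcal G_n]\le C(s^{-3/4}+A^{-1})\qquad(s\ge1). \tag{3}$$

The coordinates of the trajectory $X_n$ are independent copies of $S_{c(n)}+D_n$. The clock $c$ and the offset $D$ start at zero and evolve in cycles of $3m$ frames. A cycle that starts after frame $n$ has three phases of $m$ frames each.

1. The clock is stopped, and $D_{n+s}=\lfloor(2vs+1)\xi\rfloor-vs$, where $\xi$ is a fresh uniform variable on $[0,1)$. Thus $D_{n+s}$ is uniform on $\{-vs,\dots,vs\}$, and its steps lie in $[-v,v]$.
2. The offset is constant, and the clock advances by one per frame.
3. The clock is stopped, and the offset retraces its path to zero.

This trajectory satisfies (1). It stays in the codebook because $A/4<S\le3A/4+1$, $|D|\le A/8$ and $A\ge8$.

Let $\mathcal F_n$ be generated by the seed, the fading through frame $n$, the variables $\xi$ already used, and $\mathcal G_{c(n)}$ for each coordinate. Fix a multiple $n$ of $3m$. For $s>2m$, we have $c(n+s)-c(n)\ge s/4$. Using (3) and $d\ge2$,
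$$\pi_s:=\max_x\Pr[X_{n+s}=x\mid\mathcal F_n]\le
\begin{cases}(2vs+1)^{-d},&s\le m,\\ m^{-2},&m<s\le2m,\\ C(s^{-3/2}+A^{-d}),&s>2m.\end{cases}$$
With $N=\lceil A^d/\tau\rceil$, it follows that $\tau\sum_{s\le N}\pi_s\le\kappa\tau+C$.

Let $\bar a_t$ be the actions the policy would take if it received no ACK after frame $n$. They are $\mathcal F_n$-measurable. Let $H$ count the slots of the next $N$ frames in which $\bar a_t$ is aligned. These frames are all silent exactly when $Z_t=0$ in each of those $H$ slots. By Jensen's inequality, this has conditional probability
$$\mathbb E[e^{-\lambda H}\mid\mathcal F_n]\ge\exp\Big(-\lambda\tau\sum_{s\le N}\pi_s\Big). \tag{4}$$
The right side is at least $e^{-\lambda(\kappa\tau+C)}$. Lemma 1 with $n_0=3\tau^2$ now gives the upper bound in (2). ∎

### C. PROOF OF THE CONVERSE IN THEOREM 2

The bound is trivial for $\sigma<48$. Otherwise, take $J=\lfloor\sigma/48\rfloor-1$, $h_j=24\mu2^j$ and $X_n=S_n$. The speed limit holds because $48\mu(J+1)\le v$. The trajectory stays in the codebook because $\sum_jh_j<24\mu2^{J+1}\le A/2$.

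Let $\mathcal F_n$ be generated by $\mathcal G_n$, the seed and the fading through frame $n$. Fix $n$ and define $\bar a_t$ as above. For $0\le j\le J$, let $B_j$ be the event that $\bar a_t$ is aligned and $Z_t=1$ in some slot of frames $n+2^j,\dots,n+2^{j+1}-1$.

For $j\ge2$, the events $B_0,\dots,B_{j-2}$ belong to $\mathcal F_{n+2^{j-1}-1}$. Lemma 2 at level $j-2$ and a union bound give
$$\Pr[B_j\mid\mathcal F_{n+2^{j-1}-1}]\le2^j\mu/h_{j-2}=1/6.$$
For $j\le1$, level $0$ gives $\Pr[B_j\mid\mathcal F_n]\le1/6$.

Let $p_j$ be the probability, given $\mathcal F_n$, that none of $B_0,\dots,B_j$ occurs, and put $p_{-1}=p_{-2}=1$. Then $p_j\ge p_{j-1}-p_{j-2}/6$. By induction, $p_j\ge\frac34p_{j-1}$.

So the next $2^J$ frames are silent with conditional probability at least $(3/4)^{J+1}$. Lemma 1 with $n_0=1$ gives
$$V_1\le2(1+1/\mu)(2/3)^{J+1}\le3(1+\sigma)(2/3)^{\sigma/48}.\qquad ∎$$

**Remark 1** Suppose that $q<1$ and that the user can react to the feedback. After each live frame, let it draw a fresh $\xi$ and head for the farther end of the codebook. Its displacement after $s$ frames is $\lfloor(vs+1)\xi\rfloor$ for $s\le N=\lfloor(A-1)/(2v)\rfloor$, after which it waits. As in (4), the next $N$ frames are silent with probability at least $(eN)^{-\lambda\tau/v}$. The proof of Lemma 1 with $n_0=1$ uses its hypothesis only after live frames. It therefore bounds the rate by $(1+1/\mu)(eN)^{\lambda\tau/v}/N$, which tends to zero with $A$ if $v>\lambda\tau$.

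### D. A LEMMA ON LIPSCHITZ PATHS

A *block* is an interval $Q=[k2^j,(k+1)2^j]$ with integers $k$ and $j\ge0$. Write $|Q|=2^j$ and $Q^*=[(k-1)2^j,(k+1)2^j]$. A block $Q\subseteq P$ has *depth* $l$ in $P$ if $|Q|=2^{-l}|P|$. For a function $f$, put
$$\varepsilon_f(Q)=\frac1{|Q|}\ \min_{\ell\text{ affine}}\ \max_{Q^*}|f-\ell|.$$

We use the following theorem of Dorronsoro and Jones [16], [17]. If $f:\mathbb R\to\mathbb R$ is $M$-Lipschitz, then for every block $R$,
$$\sum_{\text{blocks }Q\subseteq R}\varepsilon_f(Q)^2|Q|\le CM^2|R|. \tag{5}$$
Its usual statement has the concentric triple of $Q$, which contains $Q^*$, in place of $Q^*$.

Now let $y$ be $\sigma$-Lipschitz and affine between consecutive integers. Put $\psi(z)=\ln(1+z^2)$ and $\psi_Q=\psi(\varepsilon_y(Q))$. For $K>0$, define
$$\Phi(P)=\sum_{\text{unit blocks }I\subseteq P}\exp\Big(-K\sum_{I\subseteq Q\subsetneq P}\psi_Q\Big).$$
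Jensen's inequality and (5) give $\Phi(P)\ge|P|e^{-CK\sigma^2}$. To match the converse, we need an exponent linear in $\sigma$.

**Lemma 3** *For every block $P$, $\Phi(P)\ge|P|e^{-C_K(1+\sigma)}$, where $C_K$ depends only on $K$.*

*Proof.* The idea is to pay for each loss by passing to blocks of larger slope. The total gain in slope is at most $2\sigma$.

Let $u(Q)$ be the slope of the chord of $y$ over $Q$, and define
$$w(P)=\max\{u(R)-i^2:\ i\ge0,\ R\text{ has depth }i\text{ in }P\}\in[-\sigma,\sigma].$$
We prove by induction on $|P|$ that, for a constant $\Lambda=\Lambda(K)$,
$$\Phi(P)\ge|P|\exp\big(-\Lambda(\sigma+1-w(P))-K\psi_P^2\big). \tag{6}$$
This implies the lemma, since $\varepsilon_y(P)\le\sigma$ and $\psi(\sigma)^2\le C\sigma$.

*Step 1: reduction to a maximizer.* Let $R$, of depth $i$, attain $w(P)$. A block $Q$ of depth $l$ in $P$ has $\varepsilon_y(Q)\le2^l\varepsilon_y(P)$, and hence $\psi_Q\le\psi_P+2l$. Therefore
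$$\sum_{R\subseteq Q\subsetneq P}\psi_Q\le i\psi_P+i(i+1)\le\psi_P^2+3i^2.$$
Also $|R|\ge e^{-i^2}|P|$ and $u(R)=w(P)+i^2$. So (6) follows, with $\Lambda=3K+1+C_1$, once we show
$$\Phi(R)\ge|R|\exp\big(-\Lambda(\sigma-u(R))-C_1(1+i^2)\big) \tag{7}$$
for a constant $C_1=C_1(K)$ that does not depend on $\Lambda$. If $|R|=1$, then $\Phi(R)=1$ and (7) holds. This covers the base case. Assume from now on that $|R|\ge2$.

*Step 2: stopping.* Put $f(t)=y(t)-u(R)t$. By maximality, the chord slope of $f$ on a block of depth $l$ in $R$ is at most $2il+l^2$. An initial or final segment of $R$ with integer endpoints is a union of blocks of distinct depths. Across such a segment, $f$ rises by at most
$$|R|\sum_{l\ge0}(2il+l^2)2^{-l}=(4i+6)|R|.$$
Since $f$ takes the same value at both ends of $R$, its oscillation on $R$ is at most $(8i+12)|R|$.

Put $M=64(i+1)$. A *leaf* is a maximal block $L\subseteq R$ such that $|L|=1$ or $\operatorname{osc}_Lf>M|L|$. The leaves tile $R$, and $R$ is not a leaf. Looking at the parent of a leaf shows that
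$$\operatorname{osc}_Lf\le2M|L|\quad\text{for every leaf }L. \tag{8}$$

*Step 3: many leaves are good.* Call a leaf *good* if $|L|=1$ or $w(L)\ge u(R)+1$. Every good leaf satisfies
$$\Phi(L)\ge|L|\exp\big(-\Lambda(\sigma-u(R))-K\psi_L^2\big). \tag{9}$$
This is immediate if $|L|=1$, and it follows from the induction hypothesis otherwise.

Suppose that a leaf $L$ is not good. Then $f$ has chord slope less than $1+l^2$ on every block of depth $l$ in $L$. Any subinterval of $L$ with integer endpoints is a union of blocks, at most two of each depth. Across it, $f$ rises by at most
$$2|L|\sum_{l\ge0}(1+l^2)2^{-l}=16|L|.$$
Since $\operatorname{osc}_Lf>M|L|$, the maximum of $f$ on $L$ precedes its minimum. The net change of $f$ across $L$ is therefore at most $(32-M)|L|\le-M|L|/2$.

Let $R^+$ be the right half of $R$, and let $\alpha$ be the fraction of it covered by good leaves. The chord slope of $f$ on the left half is at most $2i+1$, so on $R^+$ it is at least $-(2i+1)\ge-M/4$. With (8), this gives
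$$2M\alpha-\tfrac M2(1-\alpha)\ge-\tfrac M4.$$
Hence $\alpha\ge1/10$, and the good leaves in $R^+$ have total length at least $|R|/20$.

*Step 4: the cost above the leaves.* Let $\mathcal Q$ be the set of blocks in $R^+$ that contain a leaf. We claim that
$$\sum_{Q\in\mathcal Q}|Q|(\psi_Q+\psi_Q^2)\le CM^2|R|. \tag{10}$$

Let $\tilde f$ interpolate $f$ linearly between the endpoints of the leaves, and extend it by constants outside $R$. By (8), $\tilde f$ is $2M$-Lipschitz, and $|f-\tilde f|\le2M|L|$ on each leaf $L$.

For $Q\in\mathcal Q$, we have $Q^*\subseteq R$. Let $L_Q$ be a longest leaf whose interior meets $Q^*$, and put $r_Q=|L_Q|/|Q|$. Then
$$\varepsilon_y(Q)=\varepsilon_f(Q)\le\varepsilon_{\tilde f}(Q)+2Mr_Q.$$
The function $\psi+\psi^2$ is increasing on $[0,\infty)$ and at most $C\min\{z^2,\sqrt z\}$. Hence
$$\psi_Q+\psi_Q^2\le C\varepsilon_{\tilde f}(Q)^2+CM^2\min\{r_Q^2,\sqrt{r_Q}\}.$$
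By (5), the first term contributes at most $CM^2|R|$ to (10).

For a fixed leaf $L$, at most two blocks $Q\in\mathcal Q$ of each length have $L_Q=L$. This is clear if $|Q|\ge|L|$. If $|Q|<|L|$, then $Q$ cannot lie inside $L$, because it contains a leaf, so it must start at the right end of $L$. The second term thus contributes at most
$$CM^2\sum_L|L|\sum_{r\in2^{\mathbb Z}}\min\{r,r^{-1/2}\}\le CM^2|R|.$$
This proves (10).

*Step 5: conclusion.* For a good leaf $L\subseteq R^+$, put $c_L=\psi_L^2+\sum_{L\subseteq Q\subseteq R^+}\psi_Q$. By (10), $\sum_L|L|c_L\le CM^2|R|$, where the sum is over these leaves. By (9), Step 3 and Jensen's inequality,
$$\Phi(R)\ge e^{-\Lambda(\sigma-u(R))}\sum_L|L|e^{-Kc_L}\ge e^{-\Lambda(\sigma-u(R))}\,\frac{|R|}{20}\,e^{-20KCM^2}.$$
Since $M=64(i+1)$, this is (7). ∎

### E. PROOF OF ACHIEVABILITY IN THEOREM 2

Let $y$ interpolate $x_n/\mu$ linearly and be constant on $(-\infty,1]$. It is $\sigma$-Lipschitz.

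Until its first ACK, each slot of frame $k$ is aligned with the same conditional probability $\phi\ge1/(2A)$. The frame is silent with probability $(1-q\phi)^\tau\le e^{-\mu\phi}$. When $\hat x$ is defined, the monotonicity of $g$ also gives
$$\mu\phi\ge\frac1{2s}\,g\!\left(\frac{|\hat x-x_k|+1/2}{\mu s}\right). \tag{11}$$

There is an absolute constant $K_0$ such that
$$1-e^{-g(z)/16}\ge e^{-K_0\psi(z)}\qquad(z>0). \tag{12}$$
Indeed, $-\ln(1-e^{-g(z)/16})/\psi(z)$ is continuous, and it tends to $0$ at zero and to $3/4$ at infinity.

Choose $J\ge1$ with $e^{-\mu2^J/(2A)}\le1/6$, and fix a frame $n>2^{J+4}$. Let $Q_j$ be the block of length $2^j$ that contains $[n-1,n]$, so that $Q_j^*\supseteq[n-2^j,n]$. Let $E_j$ be the event that the window
$$W_j=\{k:\ n-2^{j+1}<k\le n-2^j\}$$
contains a live frame. By the choice of $J$, $\Pr[E_J\cap E_{J+1}\cap E_{J+2}]\ge1/2$.

**From one scale to the next.** Let $0\le j<J$. Condition on any history before $W_j$ in which $E_{j+1}$ and $E_{j+3}$ hold. Consider a frame $k\in W_j$ such that all earlier frames of $W_j$ are silent.

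Then $k_1\in W_{j+1}$ and $s<2^{j+2}$, so $k_1-s>n-2^{j+3}$. By $E_{j+3}$, the frame $k_0$ exists and exceeds $n-2^{j+4}$. Thus $k_0$, $k_1$ and $k$ all lie in $Q_{j+4}^*$. Extrapolation is exact for affine functions, and $s\le k_1-k_0$. Comparing with the best affine approximation on $Q_{j+4}^*$ gives
$$|\hat x-x_k|\le4\mu\,2^{j+4}\varepsilon_y(Q_{j+4}).$$

If $W_j$ stays silent, at least $2^{j-1}$ of its frames have $s\ge2^{j-1}$. For each of them, (11) gives $\mu\phi\ge2^{-j-3}g(z_j)$, where
$$z_j=128\,\varepsilon_y(Q_{j+4})+\sigma2^{-j}$$
and we used $1/\mu\le\sigma$. By (12), $E_j$ has conditional probability at least $1-e^{-g(z_j)/16}\ge e^{-K_0\psi(z_j)}$.

**The last frame.** If $E_0$ and $E_1$ hold, then in frame $n$ we have $s=1$ and $|\hat x-x_n|\le2v$. By (11), $\mu\phi\ge g(3\sigma)/2$. The $l$th slot is aligned whenever one of the first $l$ slots has an ACK. For $l\ge\tau/2$, this has probability at least $1-e^{-g(3\sigma)/4}\ge e^{-K_0\psi(3\sigma)}$.

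Multiplying these bounds, the expected aligned fraction of frame $n$ is at least
$$\frac14\exp\Big(-K_0\psi(3\sigma)-K_0\sum_{j<J}\psi(z_j)\Big)\ge\frac14e^{-7K_0\sigma}\exp\Big(-K\sum_{j=0}^{J+3}\psi_{Q_j}\Big),$$
with $K=2^{15}K_0$. Here we used $\psi(a+b)\le2\psi(a)+2\psi(b)$, $\psi(128a)\le128^2\psi(a)$ and $\psi(a)\le a$ for $a,b\ge0$.

Now sum over the frames of a block $P=[k2^{J+4},(k+1)2^{J+4}]$ with $k\ge1$. By Lemma 3, the sum is at least
$$\tfrac14e^{-7K_0\sigma}\Phi(P)\ge|P|e^{-C(1+\sigma)}.$$
This holds for every such block and every trajectory, which proves the claim. ∎

### F. PROOF OF PROPOSITION 1

Let transmit beam $i$ succeed with probability $\theta_i$, independently over time and regardless of the receive beam. Put $\rho=\beta'/\beta$ and $\theta_1=1/2$. In (a), take $\theta_3=\theta_4=1/2-\rho/8$. All other $\theta_i$ are zero.

Write $\delta=1-\hat p_1$ and $Y=\eta(G_1-G_3)$. In each slot at most one of $G_1,G_3$ changes, and by at most $\beta A/\gamma$. So $Y$ moves by at most $1$. Let $\eta\Delta$ be the conditional expected increment of $\max\{Y,0\}$. This process is nonnegative and starts at zero, so
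$$\sum_{t=1}^{\mathcal T}\mathbb E[\Delta_t]\ge0. \tag{13}$$

If $Y\ge1$, then $\hat p_3\le\min\{\delta,1/2\}$, and the update rule gives
$$\Delta\le\frac\beta2-\frac{1-\delta}{2\delta}-\beta(1+\rho)\theta_3+2\delta. \tag{14}$$

If $Y<1$, then $\hat p_1\le e\hat p_3$, so $\delta>1/4$. In this case we also have
$$\Delta\le\beta/2+e. \tag{15}$$
Indeed, $\Delta=0$ when $Y\le-1$. When $|Y|<1$, the upward moves contribute at most $\beta/2+\hat p_3/(1-\hat p_3)$, and $\hat p_3/(1-\hat p_3)\le\hat p_3/\hat p_1\le e$.

*(a)* Here $(1+\rho)\theta_3\ge1/2+\rho/4$. So (14) and (15) each imply $\Delta\le\beta(16\delta-\rho/4)$. By (13), the time average of $\mathbb E[\delta]$ is at least $\rho/64$. Every beam other than beam $1$ loses at least $\rho/8$ in expectation, which gives the bound.

*(b)* Here $\theta_3=0$. Since $1/\delta\ge2\beta-\beta^2\delta$, inequality (14) gives
$$2\Delta\le(\beta^2+4)\delta-(\beta-1).$$
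For $\beta\ge10$ and $\delta>1/4$, (15) implies the same inequality. By (13), the time average of $\mathbb E[\delta]$ is at least $(\beta-1)/(\beta^2+4)$. Every beam other than beam $1$ loses $1/2$ in expectation, which gives the bound. ∎
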